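\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\spn}[1]{\langle #1\rangle}
\DeclareMathOperator{\spa}{sp}
\DeclareMathOperator{\rank}{rank}
\renewcommand\labelitemi{\normalfont\bfseries\textendash}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\title{Approximating a sparsest basis for the null space\\ of a graph of bounded treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A sparsest null basis of a graph is a basis of the real null space of its adjacency matrix with as few nonzero entries as possible. Jaume, Molina, Pastine, and Safe~(2017) showed how to find one in optimal time when the graph is a forest, that is, has treewidth at most one. We determine how well the problem can be approximated at each larger treewidth. For treewidth two, the problem is NP-hard but has a polynomial-time approximation scheme. For every fixed treewidth of at least three, the best ratio attainable in polynomial time on graphs with $n$ vertices is $(\log n)^{1-o(1)}$, unless NP has quasi-polynomial-time algorithms. More precisely, nested dissection gives the ratio $O(\log n)$, and under that assumption no ratio $(\log n)^{1-\varepsilon}$ with $\varepsilon>0$ is attainable, even for bipartite graphs of treewidth at most three.
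\end{abstract}

\section{Introduction}

In the \textsc{Null Space Problem}, one is given a matrix and looks for a basis of its null space with the least total number of nonzeros. For general matrices, Coleman and Pothen~\cite{CP} proved that it is NP-hard, and Gottlieb and Neylon~\cite{GN} that it is hard to approximate; see~\cite{BGLR} for the hardness of finding a single sparse null vector. At the other extreme, Jaume, Molina, Pastine, and Safe~\cite{JMPS} solved it in optimal time for adjacency matrices of forests, and Jaume and Pastine~\cite{JP} extended their result to acyclic matrices with zero diagonal. It is natural to ask whether the problem stays easy on graphs of bounded treewidth, where rank computation and Gaussian elimination need only linearly many arithmetic operations~\cite{FLPSW,FHT}. A warning comes from Hlin\v en\'y~\cite{H}, who showed that some problems on rationally represented matroids are hard already at branch-width three. We know of no published result on how well a sparsest null basis can be approximated at bounded treewidth, beyond what nested dissection~\cite{SV} gives.

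We settle this question for every value of the treewidth, up to a factor $(\log n)^{o(1)}$ and under a standard complexity assumption. On graphs of treewidth at most two, the problem is NP-hard (Theorem~\ref{thm:np}), but a null basis within a factor $1+\varepsilon$ of the sparsest can be found in $n^{O(1/\varepsilon)}$ time (Theorem~\ref{thm:ptas}). From treewidth three on, the ratio $O(\log n)$ of nested dissection, which makes no attempt to choose sparse vectors, is essentially the best possible (Theorem~\ref{thm:main}). Indeed, on bipartite graphs of treewidth at most three, an efficient algorithm with ratio $(\log n)^{1-\varepsilon}$ would put NP in quasi-polynomial time, and one with ratio $\log n/(\log\log n)^{16}$ would put NP in subexponential time. The reductions are deterministic and do not use the PCP theorem.

Both results turn on the same fact: only a space of bounded dimension passes through a small separator, but that space has infinitely many subspaces. In treewidth two the space is at most a plane. We show that its lines are either easy to describe or can be traded for the whole plane at a small cost. In treewidth three there is room to verify a multiplication of long integers by linear equations, in such a way that a false product is noticed almost everywhere. One hard vector would not be enough, because its size can be negligible next to that of a basis. We therefore arrange for a hard vector to be either very sparse or very dense, and then force about $\log n/\log\log n$ layers of the basis to use it.

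Section~\ref{sec:prel} collects definitions and known results. Section~\ref{sec:two} gives the approximation scheme. Section~\ref{sec:graphs} shows how to simulate linear systems by graphs and proves NP-hardness in treewidth two. Section~\ref{sec:three} deals with treewidth three and above.

\section{Preliminaries}\label{sec:prel}

Graphs are finite and simple; see~\cite{Cy} for treewidth. Vector spaces are real, although our algorithms only handle rational vectors, and $\log$ is to base $2$. The null space of the adjacency matrix of a graph $G$ is denoted by $\N(G)$, and its bases are the \emph{null bases} of $G$. For a vector $z$, we write $|z|$ for its number of nonzeros and $z_W$ for the vector that agrees with $z$ on $W$ and is zero elsewhere. For a subspace $C\subseteq\R^E$, let $\spa(C)$ be the least total number of nonzeros in a basis of $C$, and let $\spa(G)=\spa(\N(G))$. An algorithm has \emph{ratio} $\alpha(n)$ on a class of graphs if, for all large $n$ and each $n$-vertex graph $G$ in the class, it returns a null basis with at most $\alpha(n)\spa(G)$ nonzeros.

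We put $\mathrm{QP}=\bigcup_{c}\mathrm{DTIME}(2^{(\log n)^c})$ and $\mathrm{SUBEXP}=\bigcap_{\gamma>0}\mathrm{DTIME}(2^{n^\gamma})$. An instance of the NP-complete problem \textsc{Partition}~\cite{K} consists of positive integers $a_1,\ldots,a_s$. It is \emph{solvable} if $\sum_j\epsilon_ja_j=0$ for some $\epsilon\in\{-1,1\}^s$.

\begin{thm}[{see \cite[Section~7.6]{Cy}}]\label{thm:sep}
If $G$ has treewidth at most $k$ and $W\subseteq V(G)$, then $V(G)$ can be partitioned into sets $P_1,X,P_2$ such that $|X|\le k+1$, no edge joins $P_1$ to $P_2$, and $|W\cap P_i|\le 2|W|/3$ for $i=1,2$. For fixed $k$, these sets can be found in polynomial time.
\end{thm}

\begin{thm}[\cite{GM}]\label{thm:GM}
Given positive rationals $p_1,\ldots,p_L$ with sum $1$, one can find in polynomial time a rooted tree, with two children at each internal node and with leaves $1,\ldots,L$ from left to right, in which each leaf $t$ has depth at most $\log(1/p_t)+2$.
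\end{thm}

The greedy method of~\cite{CP} tolerates approximation, as is well known for cycle bases~\cite{KMM}.

\begin{lem}\label{lem:greedy}
Let $b_1,\ldots,b_r$ be a basis of $C$. If $|b_i|\le\alpha|z|$ for each $i$ and each $z\in C$ outside the span of $b_1,\ldots,b_{i-1}$, then $\sum_i|b_i|\le\alpha\spa(C)$.
\end{lem}
\begin{proof}
Let $b_1^*,\ldots,b_r^*$ be a sparsest basis with $|b_1^*|\le\cdots\le|b_r^*|$. One of $b_1^*,\ldots,b_i^*$ is outside the span of $b_1,\ldots,b_{i-1}$, so $|b_i|\le\alpha|b_i^*|$.
\end{proof}

\section{Finding a nearly sparsest null basis in treewidth two}\label{sec:two}

The following notation is in force in this section.
\begin{itemize}
\item $G$ is a graph of treewidth at most two on $n\ge3$ vertices, and $A$ is its adjacency matrix.
\item $0<\varepsilon\le1$ and $m=\lceil4\varepsilon^{-1}\log n\rceil$.
\item For $X\subseteq V(G)$, $\spn X$ is the span of the columns of $A$ indexed by $X$, and $\overline X=V(G)-X$.
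\item $B(W)=\spn W\cap\spn{\overline W}$. Notice that $Az_W\in B(W)$ for every $z\in\N(G)$.
\item If $W$ is the disjoint union of $W'$ and $W''$, and $U'\subseteq B(W')$ and $U''\subseteq B(W'')$ are subspaces, then $U'*U''=(U'+U'')\cap B(W)$.
\end{itemize}
In the last situation, every $X\subseteq W$ satisfies
\begin{equation}\label{eq:star}
\spn X\cap B(W)=\bigl(\spn{X\cap W'}\cap B(W')\bigr)*\bigl(\spn{X\cap W''}\cap B(W'')\bigr).
\end{equation}
In fact, if $y=y'+y''\in B(W)$ with $y'\in\spn{X\cap W'}$ and $y''\in\spn{X\cap W''}$, then $y'=y-y''\in\spn{\overline{W'}}$, and likewise for $y''$. The other inclusion is clear. In particular, $B(W)=B(W')*B(W'')$.

In Subsection~\ref{ssec:sides} we decompose $G$. In Subsection~\ref{ssec:tables} we describe a dynamic program that keeps only polynomially many subspaces, and in Subsection~\ref{ssec:loss} we bound what is lost by discarding the others. The scheme is assembled in Subsection~\ref{ssec:scheme}.

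\subsection{The sides of $G$}\label{ssec:sides}

If $\mathcal T$ is a tree with leaf set $V(G)$, then deleting an edge of $\mathcal T$ splits $V(G)$ into two sets, which we call \emph{sides}.

\begin{lem}\label{lem:tree}
One can find in polynomial time a tree $\mathcal T$ with leaf set $V(G)$ and all other nodes of degree three such that $\dim B(W)\le2$ for each side $W$.
\end{lem}
\begin{proof}
Since $A$ is symmetric, the Frobenius rank inequality gives
\[\dim B(W)=\rank A[W,V(G)]+\rank A[V(G),\overline W]-\rank A\le\rank A[W,\overline W].\]
So it suffices that the edges between $W$ and $\overline W$ be covered by two vertices.

Extend $G$ to a $2$-tree on the same vertices~\cite{WC}. This graph is built from an edge $ab$ by repeatedly attaching a new vertex to both ends of an existing edge. For each of its edges $uv$, define $D(uv)$ recursively as the disjoint union of the sets $S_w=\{w\}\cup D(uw)\cup D(vw)$ over the vertices $w$ attached to $uv$. The edges leaving any union of these sets $S_w$ are covered by $u$ and $v$. Those leaving $\{w\}\cup D(uw)$ are covered by $u$ and $w$. Thus we can assemble $V(G)=D(ab)\cup\{a\}\cup\{b\}$ from singletons, merging two sets at a time, so that every set formed has the required property. Let $\mathcal T$ be the tree of these merges with its root suppressed.
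\end{proof}

We fix such a tree. Each side with at least two vertices is the disjoint union of two sides, which we call its \emph{halves}.

\subsection{The tables}\label{ssec:tables}

We treat the sides in order of size. For each side $W$ we choose some subspaces of $B(W)$, said to be \emph{kept for $W$}. Each kept subspace $U$ gets a \emph{complexity} $\chi(U)\in\{0,\ldots,m-1\}$ and a set $X(W,U)\subseteq W$ with $U\subseteq\spn{X(W,U)}$. The subspaces $0$ and $B(W)$ are always kept, with complexity $0$. If $|W|=1$ there are no others, and $X(W,U)$ is $\emptyset$ if $U=0$ and $W$ otherwise.

Let $|W|\ge2$. Passing repeatedly to a larger half gives a chain $\emptyset=W_0\subset W_1\subset\cdots\subset W_L=W$ with $|W_1|=1$. Each $Y_j=W_j-W_{j-1}$ is a side with $|Y_j|\le|W|/2$. Put $B_j=B(W_j)$. Apply Theorem~\ref{thm:GM} with $p_t=|Y_t|/|W|$. The leaves below a node of the resulting tree form an interval $(i,j]$ of integers, which we call a \emph{block}. The number $h_t$ of blocks containing $t$ satisfies
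\begin{equation}\label{eq:depth}
h_t\le\log(|W|/|Y_t|)+3\le4\log(|W|/|Y_t|).
\end{equation}

We proceed in stages $j=0,\ldots,L$. At stage $0$ we keep the subspace $B_0=0$, with complexity $0$. Each later stage $j$ has three steps.

\textbf{Step 1.} We \emph{list} all subspaces $U*U'$ of $B_j$ with $U$ kept at stage $j-1$ and $U'$ kept for $Y_j$. The list contains $0$ and $B_j$, and its other members are called \emph{lines}. Two distinct lines span $B_j$.

\textbf{Step 2.} Let $i<j$, let $U$ be kept at stage $i$, and let $V$ be listed. A \emph{link} from $(i,U)$ to $(j,V)$ is a set $X\subseteq W_j-W_i$ with $V\subseteq U+\spn X$. We store at most one such link and denote its size by $\delta(i,U;j,V)$, which is $\infty$ if none is stored. We improve the links ending at stage $j$ until the following hold whenever their terms are defined:
\begin{enumerate}[(D1)]
\item $\delta(j-1,U;j,V)\le|X(Y_j,U')|$ if $V\subseteq U*U'$;
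\item $\delta(i,U;j,V)\le\delta(i,U;i',U')+\delta(i',U';j,V)$ if $i<i'<j$;
\item $\delta(i,U;j,B_j)\le\delta(i,U;j,V)+\delta(i,U;j,V')$ if $V$ and $V'$ are distinct lines;
\item $\delta(i',B_{i'};j,V')\le\delta(i,U;j,V)$ if $i\le i'<j$ and $V'\subseteq V$.
\end{enumerate}
A violated inequality yields a better link. For (D1) it is $X(Y_j,U')$, and for (D2) and (D3) it is the union of two links. For (D4) it is $X-W_{i'}$, where $X$ is the link on the right; this follows from the argument for~\eqref{eq:star}. Each link is improved at most $n+1$ times.

\textbf{Step 3.} Let $(i_0,j]\supset(i_1,j]\supset\cdots\supset(i_p,j]$ be the blocks ending at $j$, so that $i_p=j-1$. If there are any lines, then for each $a$ and each $U$ kept at stage $i_a$ we fix a line $c(i_a,U;j)$ that minimizes $\delta(i_a,U;j,\cdot)$. The subspaces $0$ and $B_j$ have complexity $0$. The complexity of a line $V$ is the least of the following numbers:
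\begin{enumerate}[(C1)]
\item $a+\chi(U)$, whenever $V=c(i_a,U;j)$;
\item $p+1+\chi(U)+\chi(U')$, whenever $V=U*U'$ with $U$ kept at stage $j-1$ and $U'$ kept for $Y_j$.
\end{enumerate}
We keep the listed subspaces of complexity less than $m$.

The subspaces kept for $W$ are those kept at stage $L$, with the same complexities. The set $X(W,V)$ is the stored link from $(0,0)$ to $(L,V)$, which exists by (D1) and (D2).

\begin{lem}\label{lem:time}
The tables for all sides can be computed in $n^{O(1/\varepsilon)}$ time.
\end{lem}
\begin{proof}
We show by induction on $|W|$ that $\sum_U8^{-\chi(U)}\le4$, where $U$ runs over the subspaces kept for $W$. This is clear if $|W|=1$. Otherwise, let $\Gamma_j$ be the same sum over the subspaces kept at stage $j$. Put $k(0)=0$ and $k(j)=k(i_0)+1$, with $i_0$ as in Step~3. Then $k(j)$ is the number of maximal blocks contained in $(0,j]$. These have distinct depths, so $k(j)\le\log n+3$, and $k(L)=1$. For $a\ge1$, the block $(i_{a-1},i_a]$ is a left child and hence is the largest block ending at $i_a$. Therefore $k(i_a)=k(j)-1+a$.

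We claim that $\Gamma_j\le4^{k(j)}$. This holds for $j=0$. For $j\ge1$, (C1), (C2), and the two induction hypotheses give
\[\Gamma_j\le2+\sum_{a=0}^p8^{-a}\Gamma_{i_a}+8^{-(p+1)}\cdot4\,\Gamma_{i_p}\le2+4^{k(j)-1}\sum_{a=0}^{p+1}2^{-a}\le4^{k(j)}.\]
Taking $j=L$ completes the induction on $|W|$.

It follows that at most $8^m4^{\log n+3}=n^{O(1/\varepsilon)}$ subspaces are kept at each stage. By~\eqref{eq:star} and induction, every listed subspace equals $\spn X\cap B_j$ for some $X\subseteq W_j$, so its reduced echelon basis has polynomial bit size. The bound follows.
\end{proof}

\subsection{Bounding the loss}\label{ssec:loss}

The line through $Az_W$ may have been discarded. To get around this, we imitate $z$ in $m$ ways at once, and make sure that each unit of complexity is matched by one imitation that spans the whole plane.

Let $B$ be $B(W)$ or $B_j$, and let $s\in B$. A sequence of $m$ kept subspaces of $B$ \emph{follows $s$} if each term is $\R s$ or $B$, and the complexity of each term is at most the number of terms equal to $B$.

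\begin{lem}\label{lem:loss}
For each $z\in\N(G)$ and each side $W$, some sequence $U^1,\ldots,U^m$ of subspaces kept for $W$ follows $Az_W$ and satisfies
\[\frac1m\sum_{\tau=1}^m|X(W,U^\tau)|\le\Bigl(1+\frac1m\Bigr)^{4\log|W|}|z_W|.\]
In particular, $Az_W\in\spn{X(W,U)}$ and $|X(W,U)|\le e^\varepsilon|z_W|$ for some $U$ kept for $W$.
\end{lem}
\begin{proof}
We use induction on $|W|$. If $|W|=1$, take all terms equal to $\R Az_W$. Let $|W|\ge2$, fix a sequence as in the statement for each $Y_t$, and let $y_t$ be the corresponding average. Put $s_j=Az_{W_j}$. Define $g$ on blocks by $g((t-1,t])=y_t$, and $g(\sigma)=(1+1/m)(g(\sigma')+g(\sigma''))$ if $\sigma$ has children $\sigma'$ and $\sigma''$. Notice that $g(\sigma)\ge\sum_{t\in\sigma}y_t$.

A \emph{route} is a sequence of pairs $(j,U)$ that starts with $(0,0)$ and has increasing stages $j$, where each $U$ is listed, and each but possibly the last is kept, at its stage. Its \emph{cost} is the sum of $\delta$ over consecutive pairs. A pair $(j,U)$ is \emph{full} if $U=B_j$.

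We build $m$ routes. At stage $j$, we first extend each of them by a pair $(j,\cdot)$, and then \emph{treat} the blocks ending at $j$, from the smallest to the largest. We maintain two properties.
\begin{enumerate}[(a)]
\item At the end of stage $j$, the last subspaces of the routes follow $s_j$.
\item Treating a block $\sigma=(i,j]$ changes only pairs with stage in $\sigma$, and leaves the total cost of the $m$ routes between stages $i$ and $j$ at most $(m+1)g(\sigma)$.
\end{enumerate}

\textbf{Extending the routes.} Match the routes with the terms of the sequence for $Y_j$. If $s_j=0$, append $(j,0)$ to every route. Otherwise, append $(j,U*U')$ to a route that ends in $U$ and is matched with $U'$. The subspace $U*U'$ contains $s_j$, so it is $\R s_j$ or $B_j$. By (D1), the total cost grows by at most $my_j$. Call a route \emph{open} if it ends in a line, which must be $V=\R s_j$.

\textbf{Claim 1:} \emph{The matching can be chosen so that either no route is open, or $V=U*U'$ for some $U$ kept at stage $j-1$ and $U'$ kept for $Y_j$ such that at least $\chi(U)+\chi(U')$ routes end in a full pair.}

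Let $U_1$ be the smallest of the last subspaces at stage $j-1$, and let $f_1$ be the number of those equal to $B_{j-1}$. Define $U_2$ and $f_2$ likewise for $Y_j$. Then $\chi(U_1)\le f_1$ and $\chi(U_2)\le f_2$. We may assume that $s_j\ne0$ and that $U_1*U_2$ is the line $V$, since otherwise no route is open. Each of $B_{j-1}*U_2$ and $U_1*B(Y_j)$ is $V$ or $B_j$.
\begin{itemize}
\item If both are $B_j$, we can make $\min\{m,f_1+f_2\}$ routes end in a full pair. Use $V=U_1*U_2$.
\item If only the first is $B_j$, at least $f_1$ routes end in a full pair. Use $V=U_1*B(Y_j)$. The case where only the second is $B_j$ is symmetric.
\item If both are $V$, we can make $\min\{f_1,f_2\}$ routes end in a full pair, because $B_{j-1}*B(Y_j)=B_j$. Use whichever of the two expressions has the smaller sum of complexities.
\end{itemize}
This proves Claim~1, and we use such a matching.

\textbf{Treating a block $\sigma=(i,j]$.} Any two blocks are nested or disjoint. Hence all routes still have the pairs they had at the end of stage $i$, and their total cost between stages $i$ and $j$ is at most $mg(\sigma)$. If no route is open, we do nothing. Otherwise we choose an open route, one of its pairs $(i',U')$, and a subspace $U$ kept at stage $i$, as follows.

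\emph{Case 1: some open route has a full pair at a stage in $[i,j)$.} Choose such a route, let $(i',U')$ be its last full pair, and let $U=B_i$.

\emph{Case 2: otherwise.} Choose any open route, and let $i'=i$ and $U'=U=\R s_i$.

\textbf{Claim 2:} \emph{$\delta(i,U;j,V)\le g(\sigma)$, and at least $\chi(U)$ routes currently end in a full pair.}

In Case~1, some route costs at most $g(\sigma)$ between stages $i$ and $j$, and its last subspace contains $V$. The inequality follows from (D2) and (D4), and $\chi(U)=0$. Consider Case~2. Every modification described below leaves a full pair in the route modified. So the chosen route has not been modified since the end of stage $i$, and it contains $(t,\R s_t)$ for each $t\in[i,j]$. Applying (D1) with the cheapest term of the sequence for each $Y_t$, and then (D2), gives $\delta(i,U;j,V)\le\sum_{t\in\sigma}y_t\le g(\sigma)$. By (a), at least $\chi(U)$ routes are full at stage $i$. None of them is open, so they all end in a full pair. This proves Claim~2.

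Let $V'=c(i,U;j)$. If $V'=V$, we change nothing and say that $\sigma$ is \emph{passed}. If $V'\ne V$, we replace the part of the chosen route after $(i',U')$ by the single pair $(j,B_j)$. By (D4) in Case~1, and trivially in Case~2,
\[\delta(i',U';j,V')\le\delta(i,U;j,V')\le\delta(i,U;j,V)\le g(\sigma).\]
So, by (D2) and (D3), the cost grows by at most $g(\sigma)$. This proves (b), and one more route now ends in a full pair.

\textbf{End of stage $j$.} Property (a) is clear if no route is open. Suppose that some route is open, and let $f<m$ routes end in a full pair. If none of the $p+1$ blocks ending at $j$ was passed, Claim~1 and (C2) give $\chi(V)\le f$. Otherwise, let $(i_a,j]$ be the largest passed block and let $U$ be the subspace chosen for it. Each of the $a$ larger blocks made one more route end in a full pair. By Claim~2 and (C1), $f\ge\chi(U)+a\ge\chi(V)$. In both situations $V$ is kept and (a) holds.

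After stage $L$, let $U^1,\ldots,U^m$ be the last subspaces of the routes. By (D2) and (b),
\[\frac1m\sum_\tau|X(W,U^\tau)|\le\Bigl(1+\frac1m\Bigr)g((0,L])=\sum_{t=1}^L\Bigl(1+\frac1m\Bigr)^{h_t}y_t.\]
The lemma follows from~\eqref{eq:depth} and the bounds on the $y_t$.
\end{proof}

\subsection{The approximation scheme}\label{ssec:scheme}

The last step is to show that few candidate supports suffice, in the spirit of Horton's algorithm for cycle bases~\cite{Ho}.

\begin{thm}\label{thm:ptas}
Given $0<\varepsilon\le1$ and a graph $G$ of treewidth at most two on $n$ vertices, a null basis of $G$ with at most $(1+\varepsilon)\spa(G)$ nonzeros can be found in $n^{O(1/\varepsilon)}$ time.
\end{thm}
\begin{proof}
It is enough to obtain the ratio $e^\varepsilon$ and then halve $\varepsilon$. Let $\mathcal X$ consist of all sets $X(W,U)$ and all subsets of $V(G)$ with at most one element. A \emph{candidate} is a union of three members of $\mathcal X$. We claim that each $z\in\N(G)$ is a sum of null vectors, each supported in a candidate of size at most $e^\varepsilon|z|$.

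This is clear if $|z|\le1$. Otherwise, some internal node of $\mathcal T$ splits $V(G)$ into three sides $Q_1,Q_2,Q_3$ with $|z_{Q_i}|\le|z|/2$. Consider these sides, their halves, the halves of those, and so on. For each such side $W$, Lemma~\ref{lem:loss} gives a vector $\hat z_W$ with $A\hat z_W=Az_W$ that is supported in a member of $\mathcal X$ of size at most $e^\varepsilon|z_W|$. When $|W|=1$ we take $\hat z_W=z_W$. Writing $W'$ and $W''$ for the halves of $W$, we have
\[z=(\hat z_{Q_1}+\hat z_{Q_2}+\hat z_{Q_3})+\sum_{W:\,|W|\ge2}(\hat z_{W'}+\hat z_{W''}-\hat z_W).\]
Each parenthesis is a null vector. It is supported in a candidate of size at most $e^\varepsilon|z|$, because $2|z_W|\le|z|$. The claim is proved.

Given a proper subspace $Z$ of $\N(G)$, use Gaussian elimination to compute, for each candidate, a basis of the null vectors supported in it. Among the candidates whose basis has a member outside $Z$, choose a smallest, and return that member. If $z\in\N(G)-Z$, then one of the summands above lies outside $Z$. Hence the returned vector has at most $e^\varepsilon|z|$ nonzeros. Lemmas~\ref{lem:greedy} and~\ref{lem:time} complete the proof.
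\end{proof}

\begin{rmk}
Taking $Z=\{z\in\N(G):z(x)=0\}$ gives an approximation scheme, in treewidth two, for the sparsest null vector that is nonzero at a given vertex $x$. For forests, this is the weight $w(x)$ of~\cite{JMPS}.
\end{rmk}

\section{Turning linear systems into graphs}\label{sec:graphs}

A \emph{presentation} of a subspace $C\subseteq\R^E$ is a homogeneous linear system, with integer coefficients written in binary, whose variables include $E$ and whose solution space projects onto $C$. Its \emph{incidence graph} joins each equation to the variables occurring in it. Its \emph{width} is the treewidth of that graph.

\begin{lem}\label{lem:graph}
Let $k\ge2$. From a presentation of $C$ of width at most $k$, one can compute in polynomial time a bipartite graph $G$ of treewidth at most $k$, with $E\subseteq V(G)$, and a positive integer $P$ such that $P\spa(C)\le\spa(G)<P(\spa(C)+1)$.
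\end{lem}
\begin{proof}
We read a bipartite graph as a linear system: one class consists of variables, and each vertex of the other class is the equation saying that its neighbors sum to zero. An \emph{$a$-gadget} is a two-terminal series-parallel graph of this kind, whose terminals are a variable $v$ and an equation $\rho$, with the following property. For each value of $v$, the equations other than $\rho$ have a unique solution, and in it the neighbors of $\rho$ sum to $av$.

An edge is a $1$-gadget. Joining the terminal equation of an $a$-gadget by an edge to the terminal variable of a $b$-gadget gives a $(-ab)$-gadget with nonadjacent terminals. Putting an $a$-gadget with nonadjacent terminals in parallel with a $b$-gadget gives an $(a+b)$-gadget. So we have gadgets for $-1$ and $-2$, and we can pass from $a$ to $-a$, $2a$, or $2a+1$ by adding $O(1)$ vertices. Thus each integer $a\ne0$ has a gadget of size $O(1+\log|a|)$.

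Replace each edge of the incidence graph by a gadget for its coefficient. The resulting bipartite graph $G_0$ has treewidth at most $k$. The conditions defining $\N(G_0)$ involve the two classes separately, so restriction to $E$ maps $\N(G_0)$ onto $C$.

Let $n_0=|V(G_0)|$ and $P=n_0^2+1$. Form $G$ by attaching to each $e\in E$ a path $e\,r_1v_1\ldots r_Pv_P$. A null vector $z$ of $G$ vanishes at all the $r_i$ and has $z(v_i)=(-1)^iz(e)$. So restriction is an isomorphism from $\N(G)$ to $\N(G_0)$, and $P|z_E|\le|z|\le P|z_E|+n_0$. The restrictions to $E$ of the vectors of a null basis span $C$, which gives $\spa(G)\ge P\spa(C)$. Conversely, lift a sparsest basis of $C$ and complete it with null vectors that vanish on $E$. This basis has at most $n_0$ members, so $\spa(G)\le P\spa(C)+n_0^2$.
\end{proof}

The next reduction encodes \textsc{Partition} in a spike, as in~\cite{H}.

\begin{thm}\label{thm:np}
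Computing $\spa(G)$ is NP-hard for bipartite graphs $G$ of treewidth at most two.
\end{thm}
\begin{proof}
Given $a_1,\ldots,a_s$ with $s\ge4$, consider the equations $u_j+v_j=t$ for $1\le j\le s$ and $\sum_ja_j(u_j-v_j)=0$. Their incidence graph is series-parallel. Let $C$ be the projection of their solution space onto the variables $u_j$ and $v_j$; it has dimension $s$. A nonzero solution with $t=0$ has at least four nonzeros, and these solutions have a basis of $s-1$ vectors with exactly four each. A solution with $t\ne0$ gives a vector of $C$ with at least $s$ nonzeros, and exactly $s$ is possible if and only if the instance is solvable. Hence $\spa(C)=4(s-1)+s$ if and only if the instance is solvable. By Lemma~\ref{lem:graph}, $\spa(C)=\lfloor\spa(G)/P\rfloor$ for a bipartite graph $G$ of treewidth at most two.
\end{proof}

\section{Approximating a sparsest null basis in treewidth three and above}\label{sec:three}

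In this section we use the following notation.
\begin{itemize}
\item $a_1,\ldots,a_s$ is an instance of \textsc{Partition} with $S$ binary digits in total, so $s\le S$ and $\sum_ja_j\le2^S$. We always assume that $S$ is large enough.
\item $h=\lceil3\log S\rceil$, $\ell=2h+1$, and $\Theta=2^{2^h}$. Thus $2^{S^3}\le\Theta\le2^{2S^3}$.
\item $d$ is an integer with $3\le d\le(\log S)^3$, to be chosen later, and $\Delta=(d!)^\ell$. Thus $\Delta\le2^S$.
\end{itemize}

In Subsection~\ref{ssec:cong} we turn the instance into a quadratic equation. In Subsection~\ref{ssec:label} we test this equation by linear conditions on a tree. In Subsection~\ref{ssec:rooted} we transfer the resulting gap to bases, and in Subsection~\ref{ssec:main} we prove the main result.

\subsection{A quadratic equation with a gap}\label{ssec:cong}

Manders and Adleman~\cite{MA} proved that it is NP-hard to decide whether a quadratic congruence has a small solution. We need the following variant of their construction.

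\begin{lem}\label{lem:cong}
One can compute in polynomial time integers $N$ and $c$, with $0\le c<N$ and $O(S^3)$ digits, such that the equation $\xi^2=c+N\omega$ has the following properties.
\begin{enumerate}[(i)]
\item If the instance is solvable, it has an integer solution with $|\xi|,|\omega|\le\Theta$.
\item Otherwise, it has no solution with $\xi,\omega\in\Delta^{-1}\Z$ and $|\xi|\le2^S\Theta$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $p_1,\ldots,p_s$ be the first $s$ primes greater than $d$. They are odd, coprime to $\Delta$, and at most $S^2$. Put $Q=2^{5S}$. For $j<s$, let $N_j$ be the least power of $p_j$ that is at least $Q$. Let $N_s$ be the largest power of $p_s$ for which $N=\prod_jN_j$ is at most $\Theta Q/s$. Since $(S^2Q)^s\le\Theta$, we have $N_s\ge Q$. Moreover, $N>\Theta Q/S^3\ge\Theta$.

Put $\beta=4\Delta\sum_ja_j\le2^{2S+2}$. Choose integers $\theta_j$, not divisible by $p_j$, with $|\theta_j-N_ja_j/\beta|\le1$. For $\epsilon\in\{-1,1\}^s$, let $\xi_\epsilon=\sum_j\epsilon_j\theta_jN/N_j$. Then
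\begin{equation}\label{eq:approx}
\Bigl|\frac{\xi_\epsilon}N-\frac1\beta\sum_j\epsilon_ja_j\Bigr|\le\frac sQ\le\frac1{2\beta}.
\end{equation}
Modulo $N_j$, the number $\xi_\epsilon$ is $\epsilon_j$ times a unit that does not depend on $\epsilon$. So all the $\xi_\epsilon^2$ have the same remainder modulo $N$, and we let $c$ be this remainder. The square of a unit has exactly two square roots modulo an odd prime power. Hence the square roots of $\Delta^2c$ modulo $N$ are precisely the numbers $\Delta\xi_\epsilon$.

If $\sum_j\epsilon_ja_j=0$, then $|\xi_\epsilon|\le Ns/Q\le\Theta$, and the integer $\omega=(\xi_\epsilon^2-c)/N$ satisfies $0\le\omega\le\Theta^2/N\le\Theta$. This proves (i).

If the instance is not solvable, \eqref{eq:approx} gives $1/(2\beta)\le|\xi_\epsilon|/N<1/(2\Delta)$ for all $\epsilon$. Let $\xi,\omega\in\Delta^{-1}\Z$ be a solution. Then $(\Delta\xi)^2\equiv\Delta^2c\pmod N$, so $\Delta\xi\equiv\Delta\xi_\epsilon\pmod N$ for some $\epsilon$. As $|\Delta\xi_\epsilon|<N/2$, we obtain $|\xi|\ge|\xi_\epsilon|\ge N/(2\beta)>2^S\Theta$.
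\end{proof}

\subsection{Testing a product on a tree}\label{ssec:label}

We check a product by repeatedly splitting a factor into two digits and evaluating at several points, as in Toom's multiplication method~\cite{T}. The analysis follows the pattern of the sum-check protocol~\cite{LFKN}, with a controlled growth of sizes similar to that in lattice-based proof systems~\cite{BLNS}. To keep the width at three, we pack four numbers into one. We define the following.
\begin{itemize}
\item $M_{2i-1}=M_{2i}=d\,2^{2^{i-1}}$ for $1\le i\le h$.
\item $R_0=4d^4$, $R_j=3M_jR_{j-1}$ for $1\le j\le2h$, and $R=R_{2h}=d^4(9d^2)^h\Theta^2$. Thus $2R\le2^S\Theta^2$.
\item $K=10dR\Delta N$ and $M_\ell=K$.
\item $\varphi(x,y,z,w)=x-Ky+K^3z-NK^4w$.
\item $\Lambda=\{\varphi(x,y,xy,w):x,y,w\in\Z\cap[-2d^2,2d^2]\}$ and $q=|\Lambda|$. Thus $2\le q\le(4d^2+1)^3$.
\end{itemize}
Consider the complete $d$-ary rooted tree whose root has height $\ell$ and whose leaves have height $0$. The children of each node are numbered $0,\ldots,d-1$. A \emph{labeling} assigns a real number to each node, so that for each node of height $j\ge1$ there is a polynomial $f$ of degree at most one such that the node has label $f(M_j)$ and its child $r$ has label $f(r)$.

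\begin{lem}\label{lem:yes}
If the instance is solvable, some labeling with root label $cK^4$ has all its leaf labels in $\Lambda$.
\end{lem}
\begin{proof}
A number has \emph{type} $(\alpha,\alpha')$ if it equals $\varphi(x,y,xy,w)$ for integers with $|x|,|w|\le\alpha$ and $|y|\le\alpha'$. Put $L_i=d^22^{2^i}$. Take $\xi$ and $\omega$ from Lemma~\ref{lem:cong}(i), and use $f(T)=\varphi(\xi T,\xi,\xi^2T,\omega)$ at the root. Then $f(K)=(\xi^2-N\omega)K^4=cK^4$, and the labels of the children have type $(L_h,L_h)$.

Suppose that a node of height $2i$, where $i\ge1$, has a label $\varphi(x,y,xy,w)$ of type $(L_i,L_i)$. For $M=M_{2i}$ we have $M^2=L_i$ and $dM=L_{i-1}$. Write $x=x_0+Mx_1$ and $w=w_0+Mw_1$ with integers of absolute value at most $M$, and use
\[f(T)=\varphi\bigl(x_0+x_1T,\;y,\;(x_0+x_1T)y,\;w_0+w_1T\bigr).\]
The children get labels of type $(L_{i-1},L_i)$. At each child, split $y$ in the same way and leave $x$ and $w$ constant. The grandchildren get labels of type $(L_{i-1},L_{i-1})$. As $L_0=2d^2$, the leaf labels lie in $\Lambda$.
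\end{proof}

\begin{lem}\label{lem:no}
If the instance is not solvable, then in every labeling with root label $cK^4$ at most a fraction $2\ell/d$ of the leaves have their label in $\Lambda$.
\end{lem}
\begin{proof}
We use the following observation.
\begin{enumerate}
\item[($\dagger$)] A polynomial that vanishes at $K$, and whose coefficients lie in $\Delta^{-1}\Z$ and have absolute value at most $5dRN$, is zero.
\end{enumerate}
Otherwise $K$ would divide $\Delta$ times its lowest nonzero coefficient, which is too small for that.

Call a node of height $j\le2h$ \emph{valid} if its label is $\varphi(v)$ for some $v=(x,y,z,w)\in(d!)^{-j}\Z^4$ with $z=xy$ and $\|v\|_\infty\le R_j$. Leaves with label in $\Lambda$ are valid. We declare the root not valid.

We claim that a node that is not valid has at most two valid children. Let a node of height $j\ge1$, with polynomial $f$, have three valid children $r,r',r''$, with vectors $v,v',v''$. Put
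\[v(T)=\bigl(x(T),y(T),z(T),w(T)\bigr)=v+\frac{T-r}{r'-r}(v'-v).\]
Then $f(T)=\varphi(v(T))$, since the two sides agree at $r$ and $r'$. The coefficients of $v(T)$ lie in $(d!)^{-j}\Z^4$, its slope has norm at most $2R_{j-1}$, and
\begin{equation}\label{eq:norm}
\|v(T)\|_\infty\le(1+2|T-r|)R_{j-1}\quad\text{for all real }T.
\end{equation}
The vector $v(r'')-v''$ has norm at most $2dR$ and is mapped to $0$ by $\varphi$. By ($\dagger$), it is zero. Hence $z(T)-x(T)y(T)$, which has degree at most two, vanishes at three points, and so $z(T)=x(T)y(T)$ identically.

If $j\le2h$, then $M_j\ge d$ and~\eqref{eq:norm} gives $\|v(M_j)\|_\infty\le R_j$. So the node is valid.

If $j=\ell$, write $v(T)=(x_0,y_0,z_0,w_0)+T(x_1,y_1,z_1,w_1)$. The equation $f(K)=cK^4$ reads
\[x_0+(x_1-y_0)K-y_1K^2+z_0K^3+(z_1-Nw_0-c)K^4-Nw_1K^5=0.\]
The constant term of $v(T)$ has norm at most $2dR$ and its slope has norm at most $2R$, so ($\dagger$) applies. It gives $x_0=0$, $x_1=y_0$, and $z_1=c+Nw_0$. On the other hand, $z_1=x_0y_1+x_1y_0=y_0^2$. Therefore $y_0^2=c+Nw_0$ with $y_0,w_0\in\Delta^{-1}\Z$ and $y_0^2\le2R\le2^S\Theta^2$. This contradicts Lemma~\ref{lem:cong}(ii), and the claim is proved.

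By the claim, at least a fraction $(1-2/d)^\ell\ge1-2\ell/d$ of the leaves are not valid.
\end{proof}

\subsection{From one vector to a basis}\label{ssec:rooted}

We need a few more definitions.
\begin{itemize}
\item A \emph{rooted space} is a subspace $C\subseteq\R^{E(C)}$ together with a nonzero linear functional $t$ on $C$. A presentation of it must have a variable outside $E(C)$, the \emph{root variable}, that takes the value of $t$ in each solution.
\item $\mu(C)=\min\{|y|:y\in C,\ t(y)\ne0\}/|E(C)|$ and $\nu(C)=\spa(\ker t)/|E(C)|$. Thus $\mu(C)\le1$ and $\spa(C)\le(\mu(C)+\nu(C))|E(C)|$.
\item The \emph{substitution} $C[D]\subseteq\R^{E(C)\times E(D)}$ consists of the families $(y_e)_{e\in E(C)}$ of vectors of $D$ for which the vector $(t(y_e))_e$ lies in $C$. Its functional is that of $C$ applied to this vector. We put $C^1=C$ and $C^{i+1}=C[C^i]$.
\end{itemize}
Substitution is a standard way of enlarging gaps; see~\cite{ABSS}. To present $C[D]$, take a presentation of $C$ and identify each $e\in E(C)$ with the root variable of a new copy of a presentation of $D$. The incidence graphs are glued at single vertices, so the width is the larger of the two widths.

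\begin{lem}\label{lem:sub}
$\mu(C[D])=\mu(C)\mu(D)$ and $\nu(C[D])\le\nu(D)+\nu(C)\mu(D)$. In particular, $\mu(C^i)=\mu(C)^i$ and $\nu(C^i)\le i\,\nu(C)$.
\end{lem}
\begin{proof}
Let $y^*$ be a sparsest vector of $D$ with $t(y^*)=1$. Each $x\in C$ has the lift $(x(e)y^*)_e$, with $|x||y^*|$ nonzeros, and has no sparser lift. This proves the equality. For the inequality, take the lifts of a sparsest basis of the kernel of $t$ in $C$, together with a sparsest basis of the kernel of $t$ in each copy of $D$.
\end{proof}

\begin{lem}\label{lem:D}
There is a rooted space $D$ with $|E(D)|=d^\ell q$ and $\nu(D)\le\ell$ such that $\mu(D)\le1-1/q$ if the instance is solvable, and $\mu(D)\ge1-2\ell/(dq)$ otherwise. A presentation of $D$ of width at most three can be computed in time polynomial in $S$ and $|E(D)|$.
\end{lem}
\begin{proof}
Take a root variable $t$, a label $u_p$ for each node $p$ of the tree of Subsection~\ref{ssec:label}, and a slope $u'_p$ for each internal node. The set $E(D)$ has a variable $e_{p,\lambda}$ for each leaf $p$ and each $\lambda\in\Lambda$. The equations are
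\[u_{\mathrm{root}}=cK^4t,\qquad u_{p_r}=u_p+(r-M_j)u'_p,\qquad e_{p,\lambda}=u_p-\lambda t,\]
where, in the second family, $p$ has height $j$ and $p_r$ is its child $r$. Once $t$ is deleted, every maximal $2$-connected subgraph of the incidence graph is a $K_{2,d}$. Hence the width is at most three.

The value of $t$ and the slopes can be chosen freely, and they determine the solution. Since $q\ge2$, the coordinates at any one leaf determine $t$. So the system presents a rooted space $D$.

The solutions with $t=1$ correspond to the labelings with root label $cK^4$. In such a solution, exactly one of the $q$ coordinates at a leaf is zero if its label lies in $\Lambda$, and none is zero otherwise. The bounds on $\mu(D)$ now follow from Lemmas~\ref{lem:yes} and~\ref{lem:no}.

The kernel of $t$ is spanned by the solutions in which $t=0$, one slope $u'_p$ is $1$, and the other slopes are $0$. Such a solution vanishes at the leaves that are not below $p$. Each leaf has $\ell$ proper ancestors, so $\nu(D)\le\ell$.
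\end{proof}

For an integer $J\ge10$, let $I\subseteq\R^J$ be the space of arithmetic progressions $(t+ru)_{r=1}^J$, rooted by $t$. It has a presentation of width two, and $\nu(I)=1$. The next lemma shows that a basis of $I^J[C]$ must pay for $\mu(C)$ about $J$ times, while it need pay for $\nu(C)$ only once.

\begin{lem}\label{lem:amp}
If $C$ is a rooted space and $F=I^J[C]$, then
\[\frac J2\,\mu(C)\le\frac{\spa(F)}{|E(F)|}\le\nu(C)+(J+1)\mu(C).\]
\end{lem}
\begin{proof}
By Lemma~\ref{lem:sub}, $\nu(F)\le\nu(C)+J\mu(C)$ and $\mu(F)\le\mu(C)$, which gives the upper bound.

For the lower bound, picture a complete $J$-ary tree of height $J$ with a copy of $C$ at each leaf. A vector of $F$ determines, linearly, a value $t$ at each node and a slope $u$ at each internal node, and the children of that node have the values $t+ru$. If the value or the slope of a node is nonzero, then at least $J-1$ of its children have nonzero values. Put $M=\mu(C)|E(C)|$. It follows that a vector with a nonzero slope at height $j$ has at least $(J-1)^jM$ nonzeros.

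The $J^{J-j}$ slopes at height $j$ can be prescribed arbitrarily. So every basis of $F$ has at least $J^{J-j}$ members with a nonzero slope at that height. Therefore
\[\spa(F)\ge\sum_{j=1}^JJ^{J-j}\bigl((J-1)^j-(J-1)^{j-1}\bigr)M=(J-2)\bigl(1-(1-1/J)^J\bigr)J^JM.\]
Finally, $(J-2)(1-1/e)\ge J/2$ and $J^JM=\mu(C)|E(F)|$.
\end{proof}

\subsection{Main result}\label{ssec:main}

Part (i) of the theorem below is a direct application of nested dissection, which was used for null bases by Stern and Vavasis~\cite{SV}. We prove it in order to show that (ii) and (iii) are nearly tight.

\begin{thm}\label{thm:main}
The following hold for the problem of finding a sparsest null basis of a graph on $n$ vertices.
\begin{enumerate}[(i)]
\item For each fixed $k\ge1$, some polynomial-time algorithm has ratio $O(k\log n)$ on graphs of treewidth at most $k$.
\item If $\mathrm{NP}\not\subseteq\mathrm{QP}$ and $\varepsilon>0$, then no quasi-polynomial-time algorithm has ratio $(\log n)^{1-\varepsilon}$ on bipartite graphs of treewidth at most three.
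\item If $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, then no polynomial-time algorithm has ratio $\log n/(\log\log n)^{16}$ on bipartite graphs of treewidth at most three.
\end{enumerate}
\end{thm}
\begin{proof}
(i) For $W\subseteq V(G)$, let $C_W$ be the space of null vectors supported in $W$. We compute a basis of $C_W$ recursively, stopping when $W$ is empty. Take $P_1,X,P_2$ from Theorem~\ref{thm:sep}. Suppose that $z\in C_W$ vanishes on $X$ and that, for each $x\in X$, it sums to zero over the neighbors of $x$ in $P_1$. Then $z_{P_1}$ and $z_{P_2}$ are null vectors. Hence $C_{W\cap P_1}\oplus C_{W\cap P_2}$ has codimension at most $2(k+1)$ in $C_W$. So bases of the two summands can be completed to a basis of $C_W$ with at most $2(k+1)|W|$ further nonzeros.

Start with the set $W_0$ of vertices at which some null vector is nonzero. The recursion has $O(\log n)$ levels, and the sets at each level are disjoint. The output has $O(k|W_0|\log n)$ nonzeros, while $\spa(G)\ge|W_0|$.

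(ii) and (iii). Given an instance of \textsc{Partition}, let $J$ be an integer with $(\log S)^{15}\le J\le S$, and put
\[d=4\ell\lceil\ln J\rceil,\qquad H=q\lceil\ln J\rceil,\qquad F=I^J[D^H],\]
where $D$ is the space of Lemma~\ref{lem:D}. Then $d=O(\log^2S)$, so this choice of $d$ is allowed. Also $q=O(\log^{12}S)$ and $H\ell=O(\log^{14}S)$.

By Lemmas~\ref{lem:sub} and~\ref{lem:D}, $\nu(D^H)\le H\ell$. If the instance is solvable, then $\mu(D^H)\le(1-1/q)^H\le1/J$. Otherwise, $\mu(D^H)\ge1-2\ell H/(dq)=1/2$. By Lemma~\ref{lem:amp},
\[\frac{\spa(F)}{|E(F)|}\le H\ell+2\quad\text{if the instance is solvable},\qquad\frac{\spa(F)}{|E(F)|}\ge\frac J4\quad\text{otherwise}.\]

A presentation of $F$ of width at most three can be computed in time polynomial in $S$ and $|E(F)|$. Moreover,
\[\log|E(F)|=J\log J+H\log(d^\ell q)=J\log J+O(\log^{15}S).\]
So Lemma~\ref{lem:graph} produces, in $2^{O(J\log J)}$ time, an integer $P$ and a bipartite graph $G$ of treewidth at most three whose number $n$ of vertices satisfies $J\log J\le\log n=O(J\log J)$. On $G$, an algorithm of ratio $\alpha$ returns a basis whose number of nonzeros lies between $P\spa(F)$ and $2\alpha P\spa(F)$. It therefore decides the instance whenever
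\begin{equation}\label{eq:gap}
\alpha<\frac J{8(H\ell+2)},
\end{equation}
and the right side is $\Omega(J/\log^{14}S)$.

For (ii), we may assume that $\varepsilon<1$, and we take $J=\lceil(\log S)^{15/\varepsilon}\rceil$. The right side of~\eqref{eq:gap} is $\Omega(J^{1-14\varepsilon/15})$, which exceeds $(\log n)^{1-\varepsilon}$ for large $S$. As $\log n=(\log S)^{O(1)}$, an algorithm as in (ii) would put \textsc{Partition}, and hence all of NP, in QP.

For (iii), fix any $0<\gamma<1$ and take $J=\lceil S^\gamma\rceil$. Now $\log S=O(\log\log n)$, so the right side of~\eqref{eq:gap} is $\Omega(\log n/(\log\log n)^{15})$. An algorithm as in (iii) would decide \textsc{Partition} in $2^{O(S^\gamma\log S)}$ time. Since $\gamma$ is arbitrary, this would give $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.
\end{proof}

\end{document}
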